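\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\ind{\mathbf{1}}
\newcommand\bigO{\mathcal{O}}
\newcommand\F{\mathcal{F}}
\newcommand\ev{\mathcal{E}}
\newcommand\ts{\theta^{\star}}

\title{Instance-Wise Regret Bounds Against Arbitrary Competitors\\
in Episodic Restless Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In episodic restless bandits, Thompson sampling is known to have $\tilde\bigO(\sqrt T)$ Bayesian regret against any policy mapping. If the mapping is a heuristic, however, the regret can take either sign, and its average can be small through cancellation. We ask whether the competitor is matched on the instance that the learner actually faces. We characterize the mappings for which Thompson sampling achieves this in the limit. The myopic policy is one of them. The Whittle index policy is not: on three Gilbert--Elliott channels, the regret is linear at a parameter of prior mass $1/2$. We then give a modification that remembers a single policy and works for every mapping and every prior. With $K$ arms, $N$ pulls per round, and $n$ calls to the mapping, its regret conditioned on any set of parameters of prior mass $q$ is at most a prior-free $\tilde\bigO(\sqrt T)$ term plus $\tilde\bigO(KNT/(nq))$. A lower bound shows that the latter term is optimal in all of its arguments, up to logarithmic factors, among learners that obtain their policies from the mapping.
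\end{abstract}

\section{Introduction}
In a \textit{restless bandit} \citep{whittle}, a learner repeatedly pulls a few out of many arms, and each arm keeps changing its state whether or not it is pulled. Optimal policies are intractable even with known parameters \citep{pt}. One therefore settles for a heuristic such as the myopic policy or the Whittle index policy \citep{lz}.

\citet{jt} carry this practice over to learning. They fix an arbitrary \textit{policy mapping} $\mu$, which turns parameters into policies, and apply it to one posterior sample per episode. They prove that the Bayesian regret against $\mu(\ts)$, where $\ts$ is the true parameter, is $\tilde\bigO(\sqrt T)$. Bayesian guarantees against suboptimal competitors also appear in \citet{jat}, \citet{am}, and \citet{guha}. Such guarantees leave something open. Against the optimal policy the regret is non-negative at every parameter, so a small average forces it to be small at most parameters. Against a heuristic, large losses at some parameters can be offset by large gains at others. The frequentist bound of \citet[Corollary 6]{jt} accordingly assumes an optimal competitor, although their simulations suggest convergence for heuristics too.

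Not much is known without this assumption. \citet{wc} construct an approximation oracle for stationary bandits under which Thompson sampling has linear regret, and \citet{kong} and \citet{perrault} obtain positive results for oracles with special structure. \citet{wang} and \citet{barak} design learners tailored to the Whittle index and to the myopic policy, respectively. Another approach tilts the likelihood towards parameters of high value \citep{kb,zhang}. It needs the planner's value throughout the parameter space, whereas an attraction of Thompson sampling is that it calls the planner only once per episode.

In this work, we ask \textit{whether Thompson sampling matches its competitor on the instance at hand, and if not, how many calls to the policy mapping it takes to do so}. The first part has an exact answer in terms of pairs of parameters (Theorem \ref{thm:char}), and the Whittle index policy fails the resulting test (Theorem \ref{thm:whittle}). For the second part, we give an algorithm that, with one call per episode of length $L$, has regret
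\[
\tilde\bigO\big(L\sqrt{KN^3T}+KNL/q\big)
\]
at every parameter of prior mass $q$ and against every mapping (Corollary \ref{cor:freq}). The corresponding bound of \citet{jt} is $\tilde\bigO(q^{-1}\sqrt{KL^3N^3T})$ and covers only the optimal mapping. Even there, unmodified Thompson sampling cannot separate $q$ from $\sqrt T$, as its regret can be of order $\sqrt{T/q}$ \citep{ll}. Finally, we determine up to logarithmic factors the price of a limited number of calls (Theorems \ref{thm:main} and \ref{thm:lower}).

\section{Problem setting}
We use the model of \citet{jt}. There are $K$ independent arms with states in $\{0,1\}$. In each round the learner pulls $N$ of them, observes their states, and earns the sum of these states. Arm $k$ then moves according to a transition matrix $P^{\text{active}}_k$ if it was pulled and $P^{\text{passive}}_k$ otherwise. Time is divided into $m$ episodes of length $L$, and $T=mL$. Each episode begins with fresh independent draws from the arms' initial distributions. A parameter $\theta$ lists all transition matrices and initial distributions. It belongs to a Borel set $\Theta$, on which the learner has a prior $Q$. The prior may correlate the arms.

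The \textit{context} of a pull is a triple $(k,r,j)$. Here $k$ is the arm, $r\in\{0,1\}$ is its last observed state in the episode, and $j\in\{0,\dots,L-1\}$ is the number of rounds for which it has rested since. For the first pull of an arm we put $r=\bot$ and count $j$ from the start of the episode. Given the past, the pulled arms return independent Bernoulli rewards whose means $\omega^\theta(k,r,j)$ depend only on their contexts.

\subsection{Instance-wise regret and competitor policy}
A deterministic policy $\pi$ chooses the arms as a function of the current episode's history. There are finitely many such policies. We write $P^\theta_\pi$ for the law of the history of one episode and $V^\theta_\pi\in[0,NL]$ for its expected reward. A policy mapping $\mu$ is a measurable map from parameters to deterministic policies, and
\[
f(\theta)=V^\theta_{\mu(\theta)}
\]
is the value of the competitor. The function $f$ need not be continuous. For a learner that runs $\pi_l$ in episode $l$, define the \textit{regret} and the \textit{shortfall} by
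\[
R(T;\theta)=\E_\theta\sum_{l=1}^m\big(f(\theta)-V^\theta_{\pi_l}\big),
\qquad
S(T;\theta)=\E_\theta\sum_{l=1}^m\big(f(\theta)-V^\theta_{\pi_l}\big)^+ .
\]
The Bayesian regret is $BR(T)=\E_{\ts\sim Q}R(T;\ts)$. We have $R\le S$, and $S$ allows no cancellation across episodes or across parameters.

\begin{definition}\label{def:learner}
A learner with budget $n$ has access to $\mu$ only through at most $n$ calls, at parameters and times of its choice. In each episode it runs a policy that one of its earlier calls returned.
\end{definition}

The second requirement expresses that the learner relies on $\mu$ for planning. Without it, a learner with unlimited computation could ignore $\mu$ altogether.

Let $\F_l$ be the $\sigma$-algebra generated by the learner's observations and random draws in episodes $1,\dots,l$. Let $Q_l$ be the posterior given $\F_{l-1}$, with $Q_l=Q$ after a history of marginal probability zero. Expectations without a subscript include the draw $\ts\sim Q$.

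\section{Algorithm}
Thompson sampling draws $\theta_l\sim Q_l$ and runs $\mu(\theta_l)$, so it has budget $m$. We first identify when it fails, because this dictates the modification.

\begin{definition}
Parameters $\theta$ and $\theta'$ are in a stalemate, written $\theta\sim\theta'$, if $P^\theta_\pi=P^{\theta'}_\pi$ both for $\pi=\mu(\theta)$ and for $\pi=\mu(\theta')$.
\end{definition}

This is a two-sided form of the closed-loop identification problem of \citet{bv}. Note that $\theta\sim\theta'$ implies $V^\theta_{\mu(\theta')}=f(\theta')$.

\begin{theorem}{\bf(Competitors that Thompson sampling matches)}\label{thm:char}
For any $\Theta$ and $\mu$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every prior $Q$, Thompson sampling has $R(T;\theta)=o(T)$ for $Q$-almost every $\theta$.
\item[(ii)] $f(\theta)=f(\theta')$ whenever $\theta\sim\theta'$.
\end{enumerate}
\end{theorem}

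\begin{proof}
If $Q$ is uniform on a pair $\theta\sim\theta'$, then the posterior never moves, and
\begin{equation}\label{eq:pair}
R(T;\theta)=-R(T;\theta')=\tfrac m2\big(f(\theta)-f(\theta')\big).
\end{equation}
Hence (i) implies (ii).

Now take any prior. By martingale convergence, $p_l(\pi)=Q_l(\{\theta:\mu(\theta)=\pi\})$ tends almost surely to $p_\infty(\pi)=\prob(\mu(\ts)=\pi\mid\F_\infty)$. Let $\theta'$ be a conditionally independent copy of $\ts$ given $\F_\infty$. We claim that $\theta'\sim\ts$ almost surely.

On the event $p_\infty(\pi)>0$, the conditional Borel--Cantelli lemma shows that $\pi$ is run infinitely often. The empirical law of those episodes then converges to $P^{\ts}_\pi$. This limit is $\F_\infty$-measurable, and $\theta'$ has the same joint law with the data as $\ts$, so the limit also equals $P^{\theta'}_\pi$. Moreover, $\prob(\mu(\ts)=\pi,\ p_\infty(\pi)=0)=0$ for each of the finitely many $\pi$, and likewise for $\theta'$. Thus the argument applies to both $\mu(\ts)$ and $\mu(\theta')$, which proves the claim.

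It follows that, almost surely,
\[
f(\ts)-\sum_\pi p_l(\pi)V^{\ts}_\pi\ \longrightarrow\
\E\big[f(\ts)-V^{\ts}_{\mu(\theta')}\mid\ts,\F_\infty\big]
=\E\big[f(\ts)-f(\theta')\mid\ts,\F_\infty\big].
\]
Under (ii) the limit is zero. Conditioning on $\ts$, applying bounded convergence, and averaging over $l$ gives (i).
\end{proof}

In a stalemate the data cannot decide between two parameters, and the learner should prefer the one with the larger $f$. Taking the best of $b$ fresh samples in each episode is not enough. If the better parameter has mass $q$, it is still missed in a fraction $(1-q)^b$ of the episodes. We instead keep the best sample seen so far, and discard this \textit{record} only when substantially more data have arrived.

To measure the amount of data, we group the contexts into \textit{cells}. For each $(k,r)$, one cell consists of $j=0$. For each $0\le i<\lceil\log_2L\rceil$, two more cells consist of the even and the odd $j\in[2^i,2^{i+1})$. This gives $M=3K(1+2\lceil\log_2L\rceil)$ cells, some of which may be empty. With $D=1+\lfloor\log_3T\rfloor$, the feature vector of a context is
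\[
\phi=(1,x,\dots,x^{D-1}),\qquad x=1-\frac{j}{3\cdot2^{i-1}}\in\Big[-\frac13,\frac13\Big],
\]
where $x=0$ if $j=0$. Let $G_{l,c}=I+\sum\phi\phi^\top$, the sum being over the pulls in cell $c$ before episode $l$. Algorithm \ref{alg} starts a new \textit{phase} whenever the determinant of one of these matrices has doubled.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE \textbf{Input} prior $Q$, episode length $L$, number of episodes $m$, policy mapping $\mu$, budget $n\ge1$
\FOR{episodes $l=1,\dots,m$}
\IF{$l=1$, or $\det G_{l,c}>2\det G_{l_0,c}$ for some cell $c$}
\STATE Start a new phase: set $l_0=l$ and $v=-\infty$
\ENDIF
\FOR{$\lceil nl/m\rceil-\lceil n(l-1)/m\rceil$ repetitions}
\STATE Draw $\vartheta\sim Q_{l_0}$, call $\mu(\vartheta)$, and evaluate $f(\vartheta)$
\STATE If $f(\vartheta)>v$, set $v=f(\vartheta)$ and $\pi=\mu(\vartheta)$
\ENDFOR
\STATE Run $\pi_l=\pi$, then update the posterior and the matrices
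\ENDFOR
\end{algorithmic}
\caption{Thompson sampling with a record}
\label{alg}
\end{algorithm}

Acting on the best of several posterior samples is an established idea \citep{boss,fkm,aj}. \citet{hu} reuse the largest earlier sample of each arm in stationary bandits, and a running maximum can be read as a Monte Carlo form of the quantiles in Bayes-UCB \citep{bayesucb}. The determinant rule is due to \citet{ayps}. What we use here is that the running maximum of $f$ needs neither optimality nor regularity of $\mu$, and we will see that it spends the calls optimally.

\section{Regret bound}
Throughout, $\Gamma=\log(3KnT)$. A cell receives at most $T$ pulls and $\|\phi\|^2\le9/8$, so $1\le\det G_{l,c}\le(3T)^D$. Each new phase after the first requires $\prod_c\det G_{l,c}$ to have doubled. The number of phases is therefore at most
\[
J=1+MD\log_2(3T)=\bigO(K\Gamma^3).
\]
Call an episode \textit{optimistic} if some sample $\vartheta$ drawn so far in its phase has $f(\vartheta)\ge f(\ts)$. The key observation is that all but a few episodes are optimistic.

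\begin{lemma}{\bf(Records are optimistic)}\label{lem:record}
The expected number of episodes that are not optimistic is at most $J(1+\log m)\,m/n$.
\end{lemma}

\begin{proof}
Fix $l_0$. The event that a phase starts at $l_0$ belongs to $\F_{l_0-1}$. On this event, imagine that an infinite sequence $\vartheta_1,\vartheta_2,\dots$ of samples from $Q_{l_0}$ is drawn at once and consumed as needed. Given $\F_{l_0-1}$, the variables $\ts,\vartheta_1,\vartheta_2,\dots$ are independent and identically distributed. Hence, for every $i\ge0$,
\[
\prob\big(f(\ts)>f(\vartheta_1),\dots,f(\ts)>f(\vartheta_i)\mid\F_{l_0-1}\big)\le\frac1{i+1}.
\]
If the phase reaches its $u$-th episode, it has by then used
\[
i_u=\lceil n(l_0-1+u)/m\rceil-\lceil n(l_0-1)/m\rceil>nu/m-1
\]
samples. The event that this episode exists and is not optimistic is contained in the event above with $i=i_u$. This inclusion holds however the length of the phase depends on the samples. Summing over $u\le m$ gives at most $(1+\log m)m/n$. We multiply by the probability that a phase starts at $l_0$ and sum over $l_0$.
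\end{proof}

The next lemma explains why $\tilde\bigO(K)$ phases suffice although there are $3KL$ contexts. It is an elementary instance of the known fact that geometric sequences lie close to a low-dimensional space (see, e.g., \citealp{hsz}).

\begin{lemma}{\bf(Linear approximation)}\label{lem:linear}
For every $\theta$ and every cell $c$, there is $w^\theta_c\in\mathbb R^D$ with $\|w^\theta_c\|\le2$ such that $|\omega^\theta-\langle w^\theta_c,\phi\rangle|\le1/T$ at all contexts of $c$.
\end{lemma}

\begin{proof}
A passive round acts on the probability of state $1$ by an affine map of $[0,1]$ into itself. Let $\lambda\in[-1,1]$ be its slope and $s\in[0,1]$ a fixed point. Then $\omega^\theta(k,r,j)=s+(u-s)\lambda^j$ with $u=\omega^\theta(k,r,0)$. If the cell is $\{j=0\}$, or if $\lambda=0$, this is constant on the cell. Otherwise $\lambda^j$ has a constant sign on the cell, and with $z=-3\cdot2^{i-1}\log|\lambda|\ge0$,
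\[
|\lambda|^j=e^{-z(1-x)}=\sum_{p\ge0}\frac{e^{-z}z^p}{p!}\,x^p .
\]
The coefficients are non-negative and sum to one. Dropping the terms with $p\ge D$ costs at most $3^{-D}\le1/T$. The resulting coefficient vector for $\omega^\theta$ has $\ell_1$-norm at most $s+|u-s|\le2$.
\end{proof}

We can now state the main result. Its full proof is in Appendix \ref{app:main}.

\begin{theorem}{\bf(Instance-wise regret bound)}\label{thm:main}
There is an absolute constant $C$ such that, for every policy mapping, prior, and budget, Algorithm \ref{alg} satisfies
\[
S(T;\theta)\le C\,L\sqrt{KN^3T}\,\Gamma^{5/2}+B(\theta)\qquad\text{for all }\theta\in\Theta,
\]
where $B\ge0$ is a function with $\E B(\ts)\le C\,KNT\,\Gamma^4/n$.
\end{theorem}

\begin{remark}
Step 7 does not need exact evaluation. Suppose $f(\vartheta)$ is replaced by the average reward of $m$ simulated episodes. By Hoeffding's inequality, with probability at least $1-1/n$ all $n$ estimates have error at most $\eta=NL\sqrt{\log(2n^2)/(2m)}$. In an optimistic episode, the record holder then has $f(\vartheta)\ge f(\ts)-2\eta$. This adds $2m\eta$ to the first term and $NT/n$ to $\E B(\ts)$, and both are absorbed in $C$.
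\end{remark}

\begin{proof}[Proof Sketch]
In an optimistic episode with record holder $\vartheta$, we have $f(\ts)-V^{\ts}_{\pi_l}\le V^{\vartheta}_{\pi_l}-V^{\ts}_{\pi_l}$. This holds pointwise, where the analysis of Thompson sampling has only an identity between expectations. The right side is a prediction error for the policy that is being run. Lemma \ref{lem:linear} yields confidence sets that contain $\ts$ and all samples with high probability, and the sum of their widths has a bound that does not involve the prior. The function $B$ collects the non-optimistic episodes and the failures of the confidence sets. Lemma \ref{lem:record} controls its mean.
\end{proof}

Since $B\ge0$, we have $\E[B(\ts)\mid\ts\in\ev]\le\E B(\ts)/Q(\ev)$. This gives the following corollary.

\begin{corollary}{\bf(Frequentist regret against any competitor)}\label{cor:freq}
For every policy mapping and every set $\ev$ with $Q(\ev)\ge q>0$, Algorithm \ref{alg} satisfies
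\[
\E[R(T;\ts)\mid\ts\in\ev]=\tilde\bigO\Big(L\sqrt{KN^3T}+NT\min\Big\{1,\frac{K}{nq}\Big\}\Big).
\]
In particular, if $n=m$ and $Q(\{\theta\})\ge q$, then $R(T;\theta)=\tilde\bigO(L\sqrt{KN^3T}+KNL/q)$.
\end{corollary}

The algorithm knows neither $\ev$ nor $q$. Continuous priors are covered too. By Markov's inequality, with $n=m$ the regret is $\tilde\bigO(L\sqrt{KN^3T})$ at all parameters outside a set of prior mass at most $\sqrt{K/(NT)}$.

A term of order $\sqrt{KT}$ is unavoidable already in classical bandits. The next theorem, proved in Appendix \ref{app:lower}, shows that the second term of Corollary \ref{cor:freq} is unavoidable as well.

\begin{theorem}{\bf(The price of a limited budget)}\label{thm:lower}
Suppose $K\ge\max\{4N,\,40\log(8n)\}$ and $L\ge16\log(8n)$. There is a prior $Q$ with the following property. For every learner with budget $n$ there is a policy mapping such that, for every $q\in(0,1]$, some set $\ev$ with $Q(\ev)\ge q$ satisfies
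\[
\E[R(T;\ts)\mid\ts\in\ev]\ge\frac{NT}{16}\min\Big\{1,\frac{K}{80\,nq}\Big\}.
\]
\end{theorem}

In the range of Theorem \ref{thm:lower}, the entire bound of Corollary \ref{cor:freq} is thus tight up to logarithmic factors whenever $nq\le\sqrt{KT/N}/L$. The case $q=1$ concerns the ordinary Bayesian regret. Taking $N=1$ and $K,L$ of order $\log T$, we see that $\tilde\Theta(\sqrt T)$ calls are necessary and sufficient for $\tilde\bigO(\sqrt T)$ Bayesian regret against all policy mappings.

\section{Examples}
We now apply Theorem \ref{thm:char} to the three competitors simulated by \citet{jt}. Our counterexamples lie in the model of their experiments, the Gilbert--Elliott channel. Here $P^{\text{active}}=P^{\text{passive}}$, each arm is described by $(p_{01},p_{11})$, and it starts from its stationary distribution. We call the channel $(p_{01},p_{11})=(1,0)$ the \textit{clock}. It alternates between its two states, with a uniformly random phase.

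\subsection{Competitors}
The \textit{belief} of an arm is the conditional probability, under $\theta$, that its state is $1$. The best fixed arm policy maximizes $V^\theta_\pi$ over policies with a constant action. The myopic policy pulls the $N$ arms with the largest beliefs, breaking ties by a fixed order of the arms.

The Whittle index policy ranks each arm by a function $W$ of its belief. Consider a single channel with discount factor $\beta\in(0,1)$ and a charge $w$ for each pull. \citet{lz} show that there is a non-decreasing function $W$ such that, at belief $y$, pulling is optimal when $w\le W(y)$ and resting is optimal when $w\ge W(y)$. By $\beta=1$ we mean the limit of these indices as $\beta\to1$, which is the average-reward index.

\subsection{Results}
\begin{proposition}{\bf(Fixed arm and myopic policies)}\label{prop:myopic}
In the general model, the conditions of Theorem \ref{thm:char} hold for the myopic mapping and for every mapping that maximizes $V^\theta_\pi$ over a fixed class of policies. For the myopic mapping, however, the convergence has no uniform rate. For every $L\ge2$ and $m$, there is a uniform prior on two Gilbert--Elliott parameters such that Thompson sampling has regret at least $T/24$ at one of them.
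\end{proposition}

\begin{proof}
Let $\theta\sim\theta'$. For a maximizing mapping, $f(\theta)\ge V^\theta_{\mu(\theta')}=f(\theta')$, and the reverse inequality follows by symmetry.

For the myopic mapping, take a history of positive probability along which $\mu(\theta)$ and $\mu(\theta')$ have agreed. Let $A$ and $A'$ be the sets of arms they pull next. By the stalemate, $\theta$ and $\theta'$ assign the same beliefs to all arms in $A\cup A'$. Both $A$ and $A'$ are then the top $N$ elements of $A\cup A'$ in the same order, so $A=A'$. By induction the two policies agree almost surely, and $f(\theta)=V^\theta_{\mu(\theta')}=f(\theta')$.

For the last claim let $N=1$. Take the clock and one channel with $p_{01}=p_{11}=\frac12\pm\eta$, where $\eta=1/(10T)$. With the plus sign, the myopic policy never pulls the clock. With the minus sign, it pulls the clock in round $1$ and afterwards whenever the clock is in state $1$. If the minus sign is true, the second policy earns at least $(L-1)/4$ more per episode. The likelihood ratio of the two parameters never exceeds $(\frac{1+2\eta}{1-2\eta})^T\le e^{5\eta T}<2$. So the first policy is always run with probability at least $1/3$, and the regret is at least $m(L-1)/12\ge T/24$.
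\end{proof}

For the Whittle index policy, a single prior causes failure at all horizons.

\begin{theorem}{\bf(Thompson sampling does not match the Whittle index policy)}\label{thm:whittle}
Let $K=3$, $N=1$, $L\ge5$, and $\beta\in[1/3,1]$. Let arm 1 be the clock and arm 3 the channel $(0.2,0.2)$. Let arm 2 be $(0.1,0.9)$ under $\theta^+$ and $(0.9,0.1)$ under $\theta^-$. With the Whittle index mapping and the uniform prior on $\{\theta^+,\theta^-\}$, Thompson sampling satisfies, for every $m$,
\[
BR(T)=0\qquad\text{and}\qquad R(T;\theta^-)\ge T/1600.
\]
\end{theorem}

\begin{proof}
Appendix \ref{app:index} verifies the following index values. Arm 3 has index $0.2$. The clock has indices $0$, $1/(2-\beta)$, and $1$ at beliefs $0$, $\frac12$, and $1$. The index $W^\pm$ of arm 2 under $\theta^\pm$ satisfies $y\le W^\pm(y)\le0.9$ for $y\in[0.1,0.9]$, and
\begin{equation}\label{eq:index}
W^\pm(\tfrac12)=\frac1{2-0.8\beta},\qquad
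W^-(0.18)=\frac9{50-4\beta}<0.2<\frac{9+4\beta}{50+4\beta}=W^+(0.18).
\end{equation}
Hence both policies pull the clock in round $1$, and later exactly when it is in state $1$. Call the other rounds \textit{free}. They all have the same parity, and there are at least $\lfloor(L-1)/2\rfloor$ of them.

The two versions of arm 2 have the same stationary distribution and the same two-step transition matrix. Their states in the free rounds therefore have the same joint law, which gives $\theta^+\sim\theta^-$.

The belief of arm 2 is $\frac12$ in the first free round. It is $0.82$ two rounds after a $1$ is seen, $0.18$ two rounds after a $0$, and $0.2952$ four rounds after a $0$. Thus $\mu(\theta^+)$ pulls arm 2 in every free round. The policy $\mu(\theta^-)$ does the same, except that after seeing a $0$ on arm 2 it gives the next free round to arm 3. Call such a round a \textit{skip}. Since the channels do not react to the actions,
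\[
f(\theta^-)-f(\theta^+)=(0.2-0.18)\,\E[\text{number of skips}].
\]
If arm 2 is in state $0$ in the first of two consecutive free rounds, which has probability $\frac12$, then one of the two is a skip. The expected number of skips is therefore at least $\frac12\lfloor(L-1)/4\rfloor\ge L/16$. Equation \eqref{eq:pair} completes the proof.
\end{proof}

\begin{remark}
The two-point prior is not essential. Let $\beta>8/9$ and $L\ge9$, keep the clock, and give arms 2 and 3 the prior used by \citet{jt}, under which each transition probability is uniform on $\{0.1,\dots,0.9\}$. All indices of these two arms are at most $0.9<1/(2-\beta)$, so they are pulled only in free rounds, and $\theta^+$ and $\theta^-$ keep equal posterior weights. The law of an episode of $\mu(\theta^-)$ determines the stationary probability and $|p_{11}-p_{01}|$ of both arms. Hence $\theta^\pm$ are the only grid points in a stalemate with $\theta^-$. By the proof of Theorem \ref{thm:char}, the posterior under $\theta^-$ tends to the uniform law on this pair, and $\lim R(T;\theta^-)/T\ge1/1600$.
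\end{remark}

On all of these examples, Algorithm \ref{alg} with $n=m$ has regret $\tilde\bigO(\sqrt T)$ by Corollary \ref{cor:freq}.

\section{Discussion and future directions}
Against a heuristic competitor, a Bayesian regret bound for Thompson sampling can hold through cancellation alone, and this happens for the Whittle index policy. Remembering one policy removes the cancellation without additional calls to the mapping. It also moves the dependence on the prior into an additive term of optimal order.

Two questions remain open.
\begin{enumerate}
\item The mapping in Theorem \ref{thm:lower} is artificial, and the learner is restricted by Definition \ref{def:learner}. It would be useful to know the trade-off when the learner may also run simple exploration policies of its own. We also make no claim that the powers of $N$ and $L$ in the first term of Theorem \ref{thm:main} are optimal.
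\item Lemma \ref{lem:record} uses nothing about the arms beyond a bound on the number of phases, and it allows phase lengths to depend on the samples. This suggests looking for a version of Theorem \ref{thm:main} for systems that never reset.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We need two technical lemmas. The first is a truncated form of the usual simulation lemma.

\begin{lemma}\label{lem:sim}
Fix $\theta$, $\vartheta$, and $\pi$. Let $Z$ be the sum of $|\omega^\vartheta-\omega^\theta|$ over the contexts of the $NL$ pulls of an episode. Then $|V^\vartheta_\pi-V^\theta_\pi|\le2NL\,\E_{\theta,\pi}\min\{1,Z\}$.
\end{lemma}

\begin{proof}
Number the pulls by round, and by arm within a round. Generate the episodes under $\theta$ and $\vartheta$ from the same independent uniform variables $U_1,\dots,U_{NL}$, with the $i$-th reward equal to $1$ when $U_i$ is below its mean. Let $\Delta_i$ be $|\omega^\vartheta-\omega^\theta|$ at the $i$-th context of the episode under $\theta$, and let $E_i$ be the event that $U_i$ falls between these two means. Then $\Delta_i$ is determined by $U_1,\dots,U_{i-1}$ and equals the conditional probability of $E_i$. If no $E_i$ occurs, the episodes coincide. They therefore differ with probability at most
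\[
\prob(Z>1)+\E\sum_i\Delta_i\ind\{\Delta_1+\dots+\Delta_i\le1\}\le2\,\E\min\{1,Z\}.
\]
Both total rewards lie in $[0,NL]$, which gives the claim.
\end{proof}

Let $\hat w_{l,c}=G_{l,c}^{-1}\sum X\phi$, where the sum is over the pulls in cell $c$ before episode $l$ and $X$ denotes the reward. Put
\[
\delta=\frac1{2mn^2},\qquad
\rho=3+\sqrt{\tfrac12\log\big(M(3T)^{D/2}/\delta\big)}=\bigO(\Gamma).
\]
With the notation $\|u\|_H^2=u^\top Hu$, define the $\F_{l-1}$-measurable set
\[
\Theta_l=\Big\{\theta:\ |\omega^\theta-\langle\hat w_{l,c},\phi\rangle|\le\rho\|\phi\|_{G_{l,c}^{-1}}+\tfrac1T
\text{ at every context of every cell }c\Big\}.
\]

\begin{lemma}\label{lem:conf}
For every $\theta$, we have $\prob_\theta(\theta\in\Theta_l\text{ for all }l\le m)\ge1-\delta$.
\end{lemma}

\begin{proof}
We use Theorem 1 of \citet{ayps}, which states the following. Let $\phi_t$ be predictable vectors, let $\xi_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and let $G_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. Then, with probability at least $1-\delta'$,
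\[
\Big\|\sum_{s\le t}\xi_s\phi_s\Big\|^2_{G_t^{-1}}\le2\sigma^2\log\big(\det(G_t)^{1/2}/\delta'\big)\quad\text{for all }t.
\]
A cell receives at most one pull per round. We apply the theorem to each cell with $\xi=X-\omega^\theta$, $\sigma=\frac12$, and $\delta'=\delta/M$, taking $\phi_t=0$ and $\xi_t=0$ in rounds without a pull in the cell.

Fix $l$ and $c$, write $G=G_{l,c}$, and let $b=\omega^\theta-\langle w^\theta_c,\phi\rangle$ be the approximation error of a pull. Then
\[
G(\hat w_{l,c}-w^\theta_c)=\sum\xi\phi+\sum b\phi-w^\theta_c .
\]
We bound the three terms in the norm $\|\cdot\|_{G^{-1}}$. On the event above, the first is at most $\rho-3$. The second is at most $(\sum b^2)^{1/2}\le1$, because $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$ for every matrix $\Phi$. The third is at most $2$. Hence $\|\hat w_{l,c}-w^\theta_c\|_G\le\rho$. The Cauchy--Schwarz inequality and Lemma \ref{lem:linear} give $\theta\in\Theta_l$.
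\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal B$ be the event that $\ts\notin\Theta_l$ for some $l\le m$, or that some sample lies outside $\Theta_{l_0}$, where $l_0$ is the start of the phase in which it is drawn. As in \citet{orv} and \citet{rv}, the confidence statement transfers to the posterior:
\[
\E\,Q_l(\Theta\setminus\Theta_l)=\prob(\ts\notin\Theta_l)\le\delta.
\]
Given everything that precedes it, a sample fails with probability $Q_{l_0}(\Theta\setminus\Theta_{l_0})\le\sum_{l\le m}Q_l(\Theta\setminus\Theta_l)$. Therefore $\prob(\mathcal B)\le(1+nm)\delta\le1/n$. Define
\[
B(\theta)=NL\,\E_\theta[\text{number of non-optimistic episodes}]+NT\,\prob_\theta(\mathcal B).
\]
By Lemma \ref{lem:record},
\[
\E B(\ts)\le\frac{NT}{n}\big(J(1+\log m)+1\big)=\bigO(KNT\Gamma^4/n).
\]

Now fix the true parameter to be $\theta$. Call episode $l$ \textit{good} if it is optimistic and both $\theta$ and the current record holder $\vartheta$ lie in $\Theta_{l_0}$. This is decided before the episode is run. The episodes that are not good contribute at most $B(\theta)$ to $S(T;\theta)$. In a good episode, $f(\theta)\le f(\vartheta)=V^\vartheta_{\pi_l}$, so
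\[
(f(\theta)-V^\theta_{\pi_l})^+\le|V^\vartheta_{\pi_l}-V^\theta_{\pi_l}|.
\]
Lemma \ref{lem:sim} and the definition of $\Theta_{l_0}$ now give
\begin{equation}\label{eq:sum}
S(T;\theta)\le B(\theta)+2NL\,\E_\theta\sum_{l=1}^m\min\{1,Z_l\},\qquad
Z_l=\sum_{\text{pulls in episode }l}\Big(2\rho\|\phi\|_{G_{l_0,c}^{-1}}+\frac2T\Big),
\end{equation}
where $c$ is the cell of the pull.

We bound this sum on every sample path. The last episodes of the phases contribute at most $\min\{J,m\}\le\sqrt{NTJ}$. For the other episodes, fix a phase and a cell. Let $G=G_{l_0,c}$, and let $H=\sum\phi\phi^\top$ over the pulls in this cell during all episodes of the phase except its last. These episodes did not end the phase, so
\[
1+\operatorname{tr}(G^{-1}H)\le\det(I+G^{-1/2}HG^{-1/2})=\frac{\det(G+H)}{\det G}\le2 .
\]
Since $t\le\log_2(1+t)$ for $t\in[0,1]$, these pulls satisfy
\[
\sum\|\phi\|^2_{G^{-1}}=\operatorname{tr}(G^{-1}H)\le\log_2\frac{\det(G+H)}{\det G}.
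\]
The matrix at the start of the next phase dominates $G+H$. Summing over phases and cells, the right sides therefore add up to at most $MD\log_2(3T)\le J$. There are $NT$ pulls in total, so the Cauchy--Schwarz inequality yields
\[
\sum_{l=1}^m\min\{1,Z_l\}\le\sqrt{NTJ}+2\rho\sqrt{NTJ}+2N\le3\rho\sqrt{NTJ},
\]
where we used $N\le K\le J$ and $\rho\ge3$. Substituting into \eqref{eq:sum}, we obtain $S(T;\theta)\le B(\theta)+6\rho NL\sqrt{NTJ}$. The last term is $\bigO(L\sqrt{KN^3T}\,\Gamma^{5/2})$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The parameter will be a string of about $K$ bits. The mapping is useful only on a random subset of the strings, and each useful answer reveals only a constant expected number of new bits. Put
\[
d=K-2N,\qquad h=\lceil\log_{4/3}(8n)\rceil,\qquad\varepsilon=\min\Big\{1,\frac d{40n}\Big\}.
\]
The assumptions give $d\ge K/2\ge20\log(8n)$, $h\le4\log(8n)\le\min\{d/4,L/4\}$, and $\varepsilon\ge1/n$.

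\paragraph{Prior.}
Every arm has a constant state. There are $N$ \textit{paying} arms in state $1$, $N$ \textit{idle} arms in state $0$, and $d$ further arms whose states form a string $x\in\{0,1\}^d$. We identify the parameter with $x$ and let $Q$ be uniform.

\paragraph{Policies.}
In the descriptions below, all unmentioned pulls go to idle arms. The first $2h$ rounds are divided into $h$ pairs. The \textit{default} policy pulls one paying arm in the second round of each pair, and so earns exactly $h$.

For $y\in\{0,1\}^d$ and $(i_1,\dots,i_h)\in\{1,\dots,d\}^h$, the \textit{test} policy works as follows. In pair $t$, it first pulls the arm holding $x_{i_t}$, and then pulls one paying arm if $x_{i_t}=0$. The pair thus earns exactly $1$. If $x_{i_t}\ne y_{i_t}$, it follows the default policy after this pair. If all $h$ bits match, the test \textit{passes}, and the policy pulls all paying arms in the remaining rounds. Its value is $h+g\ind\{\text{pass}\}$, where $g=N(L-2h)\ge NL/2$.

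\paragraph{A random mapping.}
Independently for each $y$, and independently of $x$, declare $y$ \textit{live} with probability $\varepsilon$. For a live $y$, let $\mu(y)$ be the test policy for $y$ with independent uniform indices $i_1,\dots,i_h$. At all other parameters let $\mu$ return the default policy. Then $f(x)=h+g\ind\{x\text{ is live}\}$. Let $\sigma_\mu(x)$ be the probability, given $\mu$ and $x$, that the learner ever receives a policy that passes at $x$. By Definition \ref{def:learner},
\begin{equation}\label{eq:low}
R(T;x)\ge mg\big(\ind\{x\text{ is live}\}-\sigma_\mu(x)\big).
\end{equation}

\paragraph{The learner rarely receives a passing policy.}
Whenever a call returns a test policy, reveal the bits of $x$ that this policy would read. Running the policy shows nothing more. Repeated calls and calls outside $\{0,1\}^d$ give no new test policy or information, so we ignore them. Given the learner's randomness, the answers so far, and the revealed bits, the other bits of $x$ are independent and uniform. Independently of them, $\mu$ retains its original law on the strings not yet queried.

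Let $Y$ be the number of new bits that a call reveals. The event $Y\ge z$ requires a live string and a match on the first $z-1$ new bits. Its conditional probability is thus at most $\varepsilon2^{-(z-1)}$, and
\[
\E\big[(3/2)^Y\mid\text{past}\big]\le1+\frac\varepsilon2\sum_{z\ge1}(3/4)^{z-1}=1+2\varepsilon .
\]
By Markov's inequality, the probability that $d/4$ or more bits are ever revealed is at most
\[
e^{2\varepsilon n}(3/2)^{-d/4}\le e^{d/20-d/10}\le\frac1{8n}\le\frac\varepsilon8 .
\]

Now consider a call made while fewer than $d/4$ bits are revealed. At least $d/2$ bits remain unrevealed throughout its test. Generating the indices one at a time, we see that each step finds a mismatch with conditional probability at least $1/4$. So the call returns a passing policy with probability at most $\varepsilon(3/4)^h\le\varepsilon/(8n)$. A union bound gives $\E\,\sigma_\mu(x)\le\varepsilon/4$, where the expectation is over both $\mu$ and $x$.

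\paragraph{Fixing the mapping and the set.}
For a given $\mu$, let $\alpha$ be the prior mass of the live strings and let $\bar\sigma=\E_{x\sim Q}\sigma_\mu(x)$. The mean of $\alpha-2\bar\sigma$ is at least $\varepsilon/2$, so we can fix a mapping with $\alpha-2\bar\sigma\ge\varepsilon/2$. Then $\alpha\ge\varepsilon/2$ and $\bar\sigma\le\alpha/2$. By \eqref{eq:low}, every set $\ev$ that contains all live strings satisfies
\[
\E[R(T;\ts)\mid\ts\in\ev]\ge\frac{mg\,\alpha}{2Q(\ev)}\ge\frac{NT\alpha}{4Q(\ev)}.
\]
If $\alpha\ge q$, take $\ev$ to be the set of live strings, which gives $NT/4$. Otherwise add strings one at a time until the mass first reaches $q$. Then $Q(\ev)\le q+2^{-d}\le q+\alpha\le2q$, which gives at least $NT\varepsilon/(16q)$. Since $\varepsilon/q\ge\min\{1,K/(80nq)\}$, the theorem follows in both cases. \qed

\section{Index values for Theorem \ref{thm:whittle}}\label{app:index}
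We take $\beta<1$. The formulas and the weak inequalities pass to the limit $\beta\to1$. Let $\tau(y)=yp_{11}+(1-y)p_{01}$, and let $U(y)$ be the optimal discounted reward net of charges, starting from belief $y$. Resting has value $\beta U(\tau(y))$, and pulling has value
\begin{equation}\label{eq:a}
a(y)=\kappa y+\beta U(p_{01})-w,\qquad\kappa=1+\beta\big(U(p_{11})-U(p_{01})\big).
\end{equation}

\paragraph{General bounds.}
The function $U$ is a supremum of affine functions, so it is convex. Hence $a(y)\ge y-w+\beta U(\tau(y))$, which gives $W(y)\ge y$. If $y$, $p_{01}$, and $p_{11}$ are at most $0.9$ and $w>0.9$, then every pull has negative expected net reward. This gives $W(y)\le0.9$. When the next belief does not depend on the action or the observation, $W(y)=y$. This covers arm 3, and the clock at beliefs $0$ and $1$.

\paragraph{The clock at belief $1/2$.}
Resting keeps the belief at $\frac12$, so the index is the charge at which pulling has value zero. For $w\in[0,1]$, that value is $\frac12-w+\frac{\beta(1-w)}{2(1-\beta)}$. It vanishes at $w=1/(2-\beta)$.

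\medskip
For arm 2 we use the monotonicity of $W$. At the charge $w=W(x)$, we have $U(y)=a(y)$ for $y\ge x$ and $U(y)=\beta U(\tau(y))$ for $y\le x$. By \eqref{eq:a}, we also have $w=\kappa x+\beta U(p_{01})-a(x)$.

\paragraph{Arm 2 at $x=1/2$.}
Since $\tau(x)=x$, we have $a(x)=U(x)=0$, and so $a(y)=\kappa(y-\frac12)$.

Under $\theta^+$, beliefs below $\frac12$ stay below $\frac12$ while the arm rests. Thus $U(p_{01})=0$ and $U(p_{11})=0.4\kappa$. This gives $\kappa=1/(1-0.4\beta)$ and $w=\kappa/2=1/(2-0.8\beta)$.

Under $\theta^-$, we have $U(p_{01})=0.4\kappa$ and $U(p_{11})=\beta a(0.82)=0.32\beta\kappa$. Therefore
\[
w=\kappa(0.5+0.4\beta)=\frac{0.5+0.4\beta}{1+0.4\beta-0.32\beta^2}=\frac1{2-0.8\beta}.
\]

\paragraph{Arm 2 at $x=0.18$.}
Under both parameters $\tau(x)>x$. Hence $a(x)=\beta a(\tau(x))$, that is,
\[
(1-\beta)a(x)=\beta\kappa(\tau(x)-x).
\]
Under $\theta^+$, we have $\tau(x)-x=0.064$, $U(p_{01})=\beta a(x)$, and $U(p_{11})=a(x)+0.72\kappa$. So $\kappa=1+\kappa(0.72\beta+0.064\beta^2)$, and
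\[
w=\kappa x-(1-\beta^2)a(x)=\frac{0.18-0.064\beta-0.064\beta^2}{1-0.72\beta-0.064\beta^2}=\frac{9+4\beta}{50+4\beta},
\]
after cancelling the factor $1-0.8\beta$.

Under $\theta^-$, we have $\tau(x)-x=0.576$, $U(p_{01})=a(x)+0.72\kappa$, and $U(p_{11})=\beta(a(x)+0.64\kappa)$. So $\kappa=1+\kappa(0.064\beta^2-0.72\beta)$, and
\[
w=\kappa x+0.72\beta\kappa-(1-\beta)a(x)=\frac{0.18+0.144\beta}{1+0.72\beta-0.064\beta^2}=\frac9{50-4\beta},
\]
after cancelling the factor $1+0.8\beta$.

The value under $\theta^-$ is at most $9/46<0.2$, and the value under $\theta^+$ exceeds $0.2$ whenever $\beta>5/16$. This proves \eqref{eq:index}.

\end{document}
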